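# Sharp contraction inequalities for empirically centralized Rademacher averages

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the contraction inequality for Rademacher averages survives *empirical centralization*. In multiplicative form it does not: on $m$ points, a single 1-Lipschitz map can inflate the centralized average by a factor of order $\sqrt{\ln m}$. We determine the order of the worst factor in terms of $m$ and the total variation of the map's derivative. We then show that contraction survives in additive form, with leading constant *exactly one*. For monotone maps whose derivative has bounded variation, such as the hinge and logistic losses, the remainder is an explicit multiple of $\sqrt{\widehat{\mathsf W}/m}$, where $\widehat{\mathsf W}$ is the empirical wimpy variance. For all Lipschitz maps at once, the optimal remainder is a Lorentz-norm counterpart of this quantity.

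## 1 Introduction

The *contraction inequality* transfers bounds on Rademacher averages from a family of predictors to the family of their losses. Let $\mathcal F$ be a uniformly bounded family of real functions, let $\boldsymbol x=(x_1,\dots,x_m)$ be a sample, and let $\boldsymbol\sigma$ be a vector of $m$ independent uniform signs. The *Empirical Rademacher Average (ERA)* is

$$\hat{\mathsf R}(\mathcal F)\doteq\mathbb E_{\boldsymbol\sigma}\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\sigma_if(x_i)\Big| .$$

If $\phi$ is 1-Lipschitz and $\phi(0)=0$, then [10, Thm. 4.12]

$$\hat{\mathsf R}(\phi\circ\mathcal F)\le2\hat{\mathsf R}(\mathcal F).\tag{1}$$

Cousins and Riondato [5] sharpen uniform convergence bounds by subtracting from each function its empirical mean $\hat{\mathbb E}[f]$. Their bounds use the *centralized ERA* and the *empirical wimpy variance*,

$$\hat{\mathsf R}^{\mathsf c}(\mathcal F)\doteq\hat{\mathsf R}\big(\{f-\hat{\mathbb E}[f]:f\in\mathcal F\}\big),\qquad\widehat{\mathsf W}(\mathcal F)\doteq\sup_{f\in\mathcal F}\hat{\mathbb E}\big[(f-\hat{\mathbb E}[f])^2\big],$$

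together with the widest range $r\doteq\sup_{f}(\sup f-\inf f)$. They bound the centralized ERA of linear families, which they motivate as the inputs of Lipschitz losses and activations.

Composition with a 1-Lipschitz map increases neither $\widehat{\mathsf W}$ nor $r$. For $\hat{\mathsf R}^{\mathsf c}$, however, (1) does not apply, because centralization and composition do not commute. Returning to the ordinary ERA reintroduces the means. Can the centralized ERA of the losses be bounded using only centralized quantities of the predictors?

**Contributions.** We show that this question amounts to moving a supremum over Lipschitz maps *inside* the expectation in (1) (Lemma 1). We prove that this can be done with leading constant one.

- For monotone maps whose derivative has bounded variation, the remainder depends on $\mathcal F$ only through the wimpy variance (Thm. 1).
- For all Lipschitz maps, we obtain matching upper and lower bounds for every family and sample (Thm. 2).
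- We find the order of the best purely multiplicative constant (Thm. 3).

All proofs are in Appendix A. Throughout, $C$ denotes a universal constant that may change between occurrences.

## 2 Centralized compositions

Let $\mathcal L$ be the set of 1-Lipschitz maps $\mathbb R\to\mathbb R$, and let $\mathcal L_0$ contain those that vanish at $0$. For $\Phi\subseteq\mathcal L$, write $\Phi\circ\mathcal F\doteq\{\phi\circ f:\phi\in\Phi,f\in\mathcal F\}$.

**Shifts** Centralization identifies $f$ with $f+c$, but these two functions probe different parts of the graph of $\phi$. One map can therefore imitate all maps.

**Lemma 1.** *For any $\mathcal F$ and $\boldsymbol x$, there are a map $\phi\in\mathcal L$ and a uniformly bounded family $\mathcal F'$, with the same empirical centralization as $\mathcal F$, such that $\hat{\mathsf R}^{\mathsf c}(\phi\circ\mathcal F')=\hat{\mathsf R}^{\mathsf c}(\mathcal L\circ\mathcal F)$.*

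**Wimpy spread** Let $p_f(u)$ be the fraction of indices $i$ with $f(x_i)>u$. We define the *empirical wimpy spread* as

$$\hat{\mathsf J}(\mathcal F)\doteq\sup_{f\in\mathcal F}\int_{\mathbb R}\sqrt{p_f(u)(1-p_f(u))}\,du .$$

For a single distribution on the line, this integral governs the convergence of the empirical measure in Wasserstein distance [2, 6]. It is shift-invariant, and it lies between the standard deviation and the range.

**Lemma 2.** *It holds*

$$\sqrt{\widehat{\mathsf W}(\mathcal F)}\le\hat{\mathsf J}(\mathcal F)\le\min\Big\{\frac r2,\ \sqrt{\big(2+\tfrac12\ln m\big)\widehat{\mathsf W}(\mathcal F)}\Big\}.$$

## 3 Contraction bounds

**Monotone maps** Let $\mathsf V(\phi)$ be the total variation of $\phi'$, minimized over versions of the derivative. Let $\mathcal M_V$ be the set of monotone $\phi\in\mathcal L$ with $\mathsf V(\phi)\le V$. The ReLU and the hinge and logistic losses are in $\mathcal M_1$. The ramp loss and $\tanh$ are in $\mathcal M_2$.

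**Theorem 1.** *For any $V\ge0$, it holds*

$$\hat{\mathsf R}^{\mathsf c}(\mathcal M_V\circ\mathcal F)\le\hat{\mathsf R}^{\mathsf c}(\mathcal F)+\big(1+\sqrt{28V+19}\big)\sqrt{\frac{\widehat{\mathsf W}(\mathcal F)}m}.\tag{2}$$

For $V=1$, the coefficient of the remainder is less than $8$. The identity map shows that the leading constant cannot be lowered. The growth in $V$ is optimal for $V=\mathrm O(\ln m)$ (see the end of Appendix A).

A remainder is needed even for the ReLU alone. Let $f$ take each of the values $-1,0,1$ on a third of the sample, and let $\mathcal F=\{f,f+1\}$. The centralization of $\mathcal F$ is $\{f\}$. After composition, the centralization contains $f$ and a function not proportional to $f$. By the central limit theorem, the centralized ERA increases by $\Theta(1/\sqrt m)$.

A non-monotone $\phi\in\mathcal L$ with $\mathsf V(\phi)\le V$ is a difference of two members of $\mathcal M_V$. Thus $\hat{\mathsf R}^{\mathsf c}(\phi\circ\mathcal F)$ is at most twice the r.h.s. of (2).

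**Arbitrary Lipschitz maps** With the wimpy spread in the remainder, the leading constant is one without any assumption of monotonicity or bounded variation.

**Theorem 2.** *It holds*

$$\max\Big\{\hat{\mathsf R}^{\mathsf c}(\mathcal F),\ \frac{\hat{\mathsf J}(\mathcal F)}{\sqrt{2m}}\Big\}\le\hat{\mathsf R}^{\mathsf c}(\mathcal L\circ\mathcal F)\le\hat{\mathsf R}^{\mathsf c}(\mathcal F)+C\,\frac{\hat{\mathsf J}(\mathcal F)}{\sqrt m}.\tag{3}$$

*Moreover, let $\|t\|_{2,1}\doteq\int_0^\infty\sqrt{\#\{i:|t_i|>u\}}\,du$. For any bounded $T\subset\mathbb R^m$, it holds*

$$\mathbb E\sup_{\phi\in\mathcal L_0,\,t\in T}\sum_{i=1}^m\sigma_i\phi(t_i)\le\mathbb E\sup_{t\in T}\sum_{i=1}^m\sigma_it_i+C\sup_{t\in T}\|t\|_{2,1}.\tag{4}$$

By Lemma 1, the lower bound in (3) also constrains any bound for a single arbitrary Lipschitz map that depends only on the centralization of $\mathcal F$.

Compositions with a whole family of maps have been studied without centralization. Maurer [11] gives a chain rule for Gaussian averages, and Nakhleh and Nowak [12] apply contraction to each member of a finite cover of a family of activations. For functions bounded by $q$, Golowich et al. [7, Thm. 4] bound the ERA of $\mathcal L_0\circ\mathcal F$ by $C(\ln^{3/2}(m)\hat{\mathsf R}(\mathcal F)+q/\sqrt m)$.

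The closest result is by Chu and Raginsky [4, Prop. 2], who remove the logarithm using the theorem of Bednorz and Latała [1]. Inequality (4) improves both terms of their bound. The unspecified leading constant becomes one. The uniform bound $q$ is replaced by $\sup_t\|t\|_{2,1}/\sqrt m$, which is never larger and can be smaller by a factor $\sqrt m$.

Our proofs of Thms. 1 and 2 never chain over $\mathcal F$, which is how they preserve the leading constant. The classical proof of contraction compares the two maximizers obtained by flipping one sign, and it fails when they use different maps. We add noise that makes such disagreements rare, borrowing the stabilizing perturbations of online learning [8].

**The optimal multiplicative constant** Let $\kappa(m,V)$ be the least constant such that $\hat{\mathsf R}^{\mathsf c}(\phi\circ\mathcal F)\le\kappa(m,V)\hat{\mathsf R}^{\mathsf c}(\mathcal F)$ for every $\mathcal F$, every sample of size $m$, and every $\phi\in\mathcal L$ with $\mathsf V(\phi)\le V$.

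**Theorem 3.** *For $m\ge2$ and $V\in[0,\infty]$, it holds, with universal constants,*

$$\kappa(m,V)=\Theta\Big(\sqrt{\ln(2+\min\{m,V\})}\Big).$$

The centralized analogue of (1) is thus false in general. It holds, up to a universal constant, for all convex $\phi\in\mathcal L$, since these have $\mathsf V(\phi)\le2$.

**Example: linear predictors** Let $\mathcal F=\{x\mapsto w\cdot x+c:\|w\|_2\le1,|c|\le c_0\}$ on a bounded subset of $\mathbb R^d$. Let $\bar x$ and $\hat\Sigma$ be the empirical mean and covariance matrix. For any $\phi\in\mathcal M_1$, Thm. 1 and Jensen's inequality give

$$\hat{\mathsf R}^{\mathsf c}(\phi\circ\mathcal F)\le\sqrt{\frac{\operatorname{tr}\hat\Sigma}m}+8\sqrt{\frac{\|\hat\Sigma\|_{\mathrm{op}}}m}.$$

This bound depends on neither $\bar x$ nor $c_0$, whereas the r.h.s. of (1) is unbounded in both. The second term is negligible when $\hat\Sigma$ has large effective rank.

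## 4 Conclusions

Centralized Rademacher averages contract with leading constant one, up to an additive term determined by the variability of individual functions. We have not optimized the constant in Thm. 2. We also leave open whether (2), with a larger coefficient on the remainder, holds for non-monotone maps such as the absolute loss.

## A Proofs

Maps act on vectors coordinatewise. For $T\subset\mathbb R^m$, let $\mathsf B(T)\doteq\mathbb E\sup_{t\in T}\langle\boldsymbol\sigma,t\rangle$. There are finitely many sign vectors, so it suffices to prove upper bounds on $\mathsf B$ for finite subsets. We use Khintchine's inequality in the form $\mathbb E|\langle\boldsymbol\sigma,t\rangle|\ge\|t\|_2/\sqrt2$ [13]. We write $\widehat{\mathsf W}$ for $\widehat{\mathsf W}(\mathcal F)$.

***Proof of Lemma 1.*** Let $I$ be a compact interval containing the values of $\mathcal F$. By the Arzelà–Ascoli theorem, for each $\boldsymbol\sigma$ some 1-Lipschitz $\psi_{\boldsymbol\sigma}$ on $I$ attains the supremum over maps in the definition of $\hat{\mathsf R}^{\mathsf c}(\mathcal L\circ\mathcal F)$. Choose $c_{\boldsymbol\sigma}$ so that the intervals $I+c_{\boldsymbol\sigma}$ are disjoint. Let $\phi'=\psi_{\boldsymbol\sigma}'(\cdot-c_{\boldsymbol\sigma})$ on $I+c_{\boldsymbol\sigma}$, and let $\phi'=0$ elsewhere.

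Take $\mathcal F'=\bigcup_{\boldsymbol\sigma}(\mathcal F+c_{\boldsymbol\sigma})$. The functions $\phi\circ(f+c_{\boldsymbol\sigma})$ and $\psi_{\boldsymbol\sigma}\circ f$ differ by a constant, which gives the equality. ∎

***Proof of Lemma 2.*** Fix $f$ and let $J=\hat{\mathsf J}(\{f\})$. Define

$$t\doteq(f(x_i)-\hat{\mathbb E}[f])_i,\qquad\chi_u\doteq(\mathbb 1\{f(x_i)>u\}-p_f(u))_i,$$

so that $t=\int\chi_u\,du$. If $t^*$ is the decreasing rearrangement of $|t|$, then $\|t\|_{2,1}=\sum_jt_j^*(\sqrt j-\sqrt{j-1})$. The weights decrease, so $\|\cdot\|_{2,1}$ is a norm. With $p=p_f(u)$, it holds $\|\chi_u\|_2=\sqrt{mp(1-p)}$ and

$$\|\chi_u\|_{2,1}\le(1-p)\sqrt{mp}+p\sqrt{m(1-p)}\le\sqrt{2mp(1-p)}.$$

The triangle inequality gives

$$\|t\|_2\le\sqrt m\,J,\qquad\|t\|_{2,1}\le\sqrt{2m}\,J.\tag{5}$$

The first of these is the lower bound.

Clearly $J\le r/2$. Next, bound $p(1-p)$ by $p$ for $u$ above the mean and by $1-p$ for $u$ below it. This gives $J\le\sqrt{2/m}\,\|t\|_{2,1}$. For $j\ge2$, it holds $(\sqrt j-\sqrt{j-1})^2\le\int_{j-1}^j\frac{du}{4u}$. By Cauchy–Schwarz, $\|t\|_{2,1}^2\le(1+\frac14\ln m)\|t\|_2^2$, which completes the proof. ∎

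All the theorems use the following reduction. Let $T_{\mathcal F}\doteq\{\pm(f(x_i)-\hat{\mathbb E}[f])_i:f\in\mathcal F\}$, so that $\mathsf B(T_{\mathcal F})=m\hat{\mathsf R}^{\mathsf c}(\mathcal F)$. Let $\phi_c(u)\doteq\phi(c+u)-\phi(c)$. For $\Phi\subseteq\mathcal L$, let $\Phi^*\subseteq\mathcal L_0$ contain the maps $\phi_c$ and $u\mapsto-\phi_c(-u)$, for $\phi\in\Phi$ and $c\in\mathbb R$.

With $c=\hat{\mathbb E}[f]$ and $t=(f(x_i)-c)_i$, the centralization of $\phi\circ f$ on the sample is $\phi_c(t)$ minus its average. That average has absolute value at most $\widehat{\mathsf W}^{1/2}$, and both $\pm\phi_c(t)$ belong to $\Phi^*(T_{\mathcal F})$. Since $\mathbb E|\sum_i\sigma_i|\le\sqrt m$,

$$m\hat{\mathsf R}^{\mathsf c}(\Phi\circ\mathcal F)\le\mathsf B(\Phi^*(T_{\mathcal F}))+\sqrt{m\widehat{\mathsf W}}.\tag{6}$$

Before proving Thm. 1, we isolate the effect of one sign. Below, $\Theta$ is a finite ordered set, maxima are over $\Theta$, and ties are broken by the order.

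**Lemma 3.** *Let $y,\tilde y,p$ be real functions on $\Theta$. Let $h$ be an integrable random function on $\Theta$, independent of a uniform sign $\sigma$. Let $\theta^\pm$ maximize $h-p\pm y$, and set*

$$b\doteq y(\theta^+)-y(\theta^-)\ge0,\qquad\tilde b\doteq|\tilde y(\theta^+)-\tilde y(\theta^-)|.$$

*(i) If $\mathbb E(b-\tilde b)_+\le\mathbb E[p(\theta^+)+p(\theta^-)]$, then $\mathbb E\max(h+\sigma y-p)\le\mathbb E\max(h+\sigma\tilde y)$.*

*(ii) Suppose $h=g+\lambda\xi\mathbb 1_\Gamma$, where $g$ is deterministic, $\lambda>0$, $\xi$ has a density, and $\emptyset\ne\Gamma\subsetneq\Theta$. There are deterministic $\alpha\in\Gamma$, $\beta\notin\Gamma$, and reals $z,z'$ with $z'-z\le2(y(\alpha)-y(\beta))/\lambda$, such that, up to null events,*

$$\{\theta^+\in\Gamma\}=\{\theta^+=\alpha\}=\{\xi>z\},\qquad\{\theta^-\notin\Gamma\}=\{\theta^-=\beta\}=\{\xi<z'\}.$$

*Proof.* (i) Condition on $h$. Twice the left expectation equals $h(\theta^+)+h(\theta^-)+b-p(\theta^+)-p(\theta^-)$. Twice the right expectation is at least $h(\theta^+)+h(\theta^-)+\tilde b$, by assigning $\theta^\pm$ to the two signs in the better order.

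(ii) Let $G=g-p$. Let $\alpha$ maximize $G+y$ on $\Gamma$, and let $\beta$ maximize $G-y$ off $\Gamma$. The thresholds satisfy

$$\begin{aligned}\lambda z&=\max_{\Theta\setminus\Gamma}(G+y)-(G+y)(\alpha)\ge(G+y)(\beta)-(G+y)(\alpha),\\ \lambda z'&=(G-y)(\beta)-\max_\Gamma(G-y)\le(G-y)(\beta)-(G-y)(\alpha).\end{aligned}$$

Subtracting gives the claim. ∎

***Proof of Thm. 1.*** Replacing $\phi$ by $-\phi$ does not affect the l.h.s. of (2), so we consider only nondecreasing maps. Let $\Theta$ be a finite set of pairs $(\phi,t)$, where $\phi\in\mathcal M_V\cap\mathcal L_0$ is nondecreasing. Let $T$ be the set of the vectors $t$, and let $\tau=\max\|t\|_2$. By (6), it suffices to show

$$\mathbb E\max\langle\boldsymbol\sigma,\phi(t)\rangle\le\mathsf B(T)+\tau\sqrt{28V+19}.\tag{7}$$

The proof turns every map into the identity, one increment at a time, moving away from the origin.

*Discretization.* It suffices to prove (7) for integer vectors, with $\tau^2$ redefined as $\max\sum_i(|t_i|+1)^2$. Indeed, we may apply that case to the maps $M\phi(\cdot/M)$ and the rounded vectors $Mt$, divide by $M$, and let $M\to\infty$.

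Let $n\ge1$ be an integer bounding all $|t_i|$. For $1\le j\le n$, define the increments $e_j=\phi(j)-\phi(j-1)$ and $e_{-j}=\phi(1-j)-\phi(-j)$, which lie in $[0,1]$. Let

$$D_\pm\doteq\sum_{j=1}^{n-1}(e_{\pm j}-e_{\pm(j+1)})_+,\qquad\text{so that }D_++D_-\le V.$$

We show that, for every $\lambda>0$,

$$\mathbb E\max\big[\langle\boldsymbol\sigma,\phi(t)\rangle-\lambda(D_++D_-)\big]\le\mathsf B(T)+\frac{7\tau^2}\lambda+\frac{2\lambda}3.\tag{8}$$

Adding $\lambda V$ and optimizing $\lambda$ gives the remainder $2\tau\sqrt{7(V+2/3)}$, and hence (7).

Replacing each $e_j$ by $\mathbb 1\{e_j>a\}$ and averaging over $a\in[0,1]$ recovers both $\phi(t)$ and $D_\pm$. It therefore suffices to prove (8) for arbitrary increments in $\{0,1\}$.

*Noise and penalties.* Let $K\doteq\int_0^1s^{-2/3}(1-s)^{-1/3}ds=2\pi/\sqrt3$. Let $\xi\in[0,1]$ be independent of $\boldsymbol\sigma$, with tail $Q(u)=\Pr(\xi>u)$ defined by

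$$Ku=\int_{Q(u)}^1s^{-2/3}(1-s)^{-1/3}ds.$$

Its density is $KQ^{2/3}(1-Q)^{1/3}$, and $\mathbb E\xi=K^{-1}\int_0^1s^{1/3}(1-s)^{-1/3}ds=1/3$.

For $0\le v\le n$, let $y^v$ be the vector $\phi(t)$ computed after resetting $e_1,\dots,e_v$ to $1$. The symbol $e_v$ still denotes the original increment. For $v\ge1$, define on $\Theta$ the penalty

$$p_{v,i}\doteq\frac{2K}{3\lambda}\Big(2(t_i-v+1)^{3/2}v^{-1/2}+v\Big)\ \text{ if }t_i\ge v,\qquad p_{v,i}\doteq0\ \text{ otherwise}.$$

*One step.* We claim that, for any deterministic $g$,

$$\mathbb E\max\big[g+\lambda\xi e_v+\sigma_iy_i^{v-1}-p_{v,i}\big]\le\mathbb E\max\big[g+\lambda\xi e_v+\sigma_iy_i^v\big].\tag{9}$$

Use Lemma 3 with $\Gamma=\{e_v=1\}$, $y=y_i^{v-1}$, and $\tilde y=y+d$, where $d=(1-e_v)\mathbb 1\{t_i\ge v\}$. The quantity $(b-\tilde b)_+$ is at most $1$. It is positive only if $b>0$, $d(\theta^-)=1$, and $d(\theta^+)=0$.

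In that case, $\theta^-\notin\Gamma$ and $t_i(\theta^-)\ge v$. Monotonicity gives $y(\theta^+)>y(\theta^-)\ge v-1$. Since $y\le\max\{t_i,0\}$, it follows that $t_i(\theta^+)\ge v$, and so $\theta^+\in\Gamma$. It also follows that $b\le t_i(\theta^+)-v+1$.

If this case has probability zero, Lemma 3(i) gives (9). Otherwise, by Lemma 3(ii), it is contained in $\{z<\xi<z'\}$, both $t_i(\alpha)$ and $t_i(\beta)$ are at least $v$, and $z'-z\le2k/\lambda$ for $k=t_i(\alpha)-v+1$.

Let $P_+=\Pr(\xi>z)$ and $P_-=\Pr(\xi<z')$. On $(z,z')$, the density of $\xi$ is at most $KP_+^{2/3}P_-^{1/3}$. By the AM–GM inequality,

$$\begin{aligned}\mathbb E(b-\tilde b)_+&\le\frac{2K}\lambda\big(k^{3/2}v^{-1/2}P_+\big)^{2/3}(vP_-)^{1/3}\\&\le p_{v,i}(\alpha)P_++p_{v,i}(\beta)P_-\le\mathbb E[p_{v,i}(\theta^+)+p_{v,i}(\theta^-)].\end{aligned}$$

Lemma 3(i) again gives (9).

*Iteration.* For $v=1,\dots,n$ in turn, apply (9) to each coordinate. Each time, condition on the other signs, and include their terms and the unused penalties in $g$. To start, to pass from $v$ to $v+1$, and to finish, use respectively the pointwise inequalities

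$$0\le\xi e_1,\qquad\xi e_v-(e_v-e_{v+1})_+\le\xi e_{v+1},\qquad\xi e_n\le\xi.$$

For any deterministic $g$, we obtain

$$\mathbb E\max\Big[g+\langle\boldsymbol\sigma,y^0\rangle-\lambda D_+-\sum_{v,i}p_{v,i}\Big]\le\mathbb E\max\big[g+\langle\boldsymbol\sigma,y^n\rangle\big]+\frac\lambda3.$$

The function $(1-s)^{3/2}s^{-1/2}$ is decreasing on $(0,1]$, with integral $3\pi/8$. Hence

$$\sum_vp_{v,i}\le\frac{2K}{3\lambda}\Big(\frac{3\pi}4+\frac12\Big)(t_i+1)^2\,\mathbb 1\{t_i>0\}\le\frac7\lambda(t_i+1)^2\,\mathbb 1\{t_i>0\}.$$

Every map is now the identity on $\{0,\dots,n\}$. Repeat the argument on the negative half-line, by replacing $\phi(u),t,\boldsymbol\sigma$ with $-\phi(-u),-t,-\boldsymbol\sigma$. This uses the penalty $\lambda D_-$, charges only the coordinates with $t_i<0$, and costs another $\lambda/3$. The result is (8). ∎

The proof of Thm. 2 needs two more lemmas. The first is a contraction inequality that tolerates errors between points with different labels. It plays the role that the error bound in the Sudakov–Fernique inequality [3] plays for Gaussian processes.

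**Lemma 4.** *Let $y,t:\Theta\to\mathbb R^m$. For $\ell=1,\dots,L$, let $\lambda_\ell>0$, $\pi_\ell:\Theta\to\{1,2,\dots\}$, and $w_{\ell,i}:\Theta\to[0,\infty)$. Suppose that, for all $i,\theta,\theta'$,*

$$(y_i(\theta)-y_i(\theta'))^2\le(t_i(\theta)-t_i(\theta'))^2+\sum_{\ell:\,\pi_\ell(\theta)\ne\pi_\ell(\theta')}\big(w_{\ell,i}(\theta)+w_{\ell,i}(\theta')\big).\tag{10}$$

*Then*

$$\mathbb E\max\Big[\langle\boldsymbol\sigma,y\rangle-2\sum_\ell\Big(\frac1{\lambda_\ell}\sum_iw_{\ell,i}+\lambda_\ell\ln\pi_\ell\Big)\Big]\le\mathbb E\max\langle\boldsymbol\sigma,t\rangle+2\sum_\ell\lambda_\ell.$$

*Proof.* Let $\xi_{\ell,n}$ be standard exponential variables, independent of each other and of $\boldsymbol\sigma$. Set

$$Z(\theta)=\sum_\ell\lambda_\ell\big(\xi_{\ell,\pi_\ell(\theta)}-2\ln\pi_\ell(\theta)\big),\qquad p_i=2\sum_\ell w_{\ell,i}/\lambda_\ell.$$

We check the hypothesis of Lemma 3(i) for the functions $y_i,t_i,p_i$ and $h=g+Z$, with $g$ deterministic. On $\{b>0\}$, (10) gives

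$$(b-\tilde b)_+\le\frac{(b^2-\tilde b^2)_+}b\le\sum_\ell\frac{w_{\ell,i}(\theta^+)+w_{\ell,i}(\theta^-)}b\,\mathbb 1\{\pi_\ell(\theta^+)\ne\pi_\ell(\theta^-)\}.$$

Fix $\ell$ and $\Gamma=\pi_\ell^{-1}(n)$, and condition on all the exponentials except $\xi=\xi_{\ell,n}$. For any reals $z<z'$, it holds $\Pr(z<\xi<z')\le(z'-z)\Pr(\xi>z)$. By Lemma 3(ii), $b$ equals the constant $y_i(\alpha)-y_i(\beta)$ on $\{\theta^+\in\Gamma,\theta^-\notin\Gamma\}$. Therefore

$$\mathbb E\Big[\frac{w_{\ell,i}(\theta^+)}b;\ \theta^+\in\Gamma,\ \theta^-\notin\Gamma,\ b>0\Big]\le\frac2{\lambda_\ell}\mathbb E\big[w_{\ell,i}(\theta^+);\ \theta^+\in\Gamma\big].$$

This is trivially true if $\Gamma$ is empty or all of $\Theta$. Sum over $n$ and $\ell$, and treat $\theta^-$ in the same way by negating $y_i$. The hypothesis follows.

Applying Lemma 3(i) to each coordinate yields

$$\mathbb E\max\Big[Z+\langle\boldsymbol\sigma,y\rangle-\sum_ip_i\Big]\le\mathbb E\max[Z+\langle\boldsymbol\sigma,t\rangle].$$

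On the left, drop the nonnegative exponentials. On the right, use $\mathbb E\sup_n(\xi_{\ell,n}-2\ln n)\le\sum_n\mathbb E(\xi_{\ell,n}-2\ln n)_+=\sum_nn^{-2}<2$. ∎

Our labels will name reference maps. For $\phi,\psi\in\mathcal L_0$, define

$$\Delta(u;\phi,\psi)\doteq\sup_{s\in\mathbb R}\big[(\phi(u)-\psi(s))^2-(u-s)^2\big]\in[0,\infty].\tag{11}$$

This is the squared time separation, in the Minkowski plane, between $(u,\phi(u))$ and the graph of $\psi$. Note that $\Delta(0;\phi,\psi)=0$ and $\Delta(u;\phi,0)\le u^2$. For any $\psi$, it holds

$$(\phi(u)-\tilde\phi(\tilde u))^2-(u-\tilde u)^2\le2\Delta(u;\phi,\psi)+2\Delta(\tilde u;\tilde\phi,\psi).\tag{12}$$

To see this, let the l.h.s. be $\rho>0$. The line through $P=(u,\phi(u))$ and $\tilde P=(\tilde u,\tilde\phi(\tilde u))$ is vertical or has absolute slope greater than $1$. It thus meets the graph of $\psi$, say at $P+a(\tilde P-P)$. The two values of $\Delta$ are then at least $a^2\rho$ and $(1-a)^2\rho$, and $a^2+(1-a)^2\ge1/2$.

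The second lemma provides one distribution of reference maps that serves every $\phi$, with a prescribed accuracy on each interval $I_k\doteq(2^k,2^{k+1}]$.

**Lemma 5.** *There is a random $\psi\in\mathcal L_0$ with the following property. Let $\phi\in\mathcal L_0$. Let $(n_k)_{k\in\mathbb Z}$ be positive integers, all but finitely many equal to $1$, with $n_j\le2^{1+|j-k|/6}n_k$ for all $j,k$. Then there is an event $\mathcal E$ such that*

$$\ln\frac1{\Pr(\mathcal E)}\le C\sum_{k:\,n_k\ge2}n_k^{3/2},\qquad\mathbb E[\Delta(u;\phi,\psi)\mid\mathcal E]\le\frac{Cu^2}{n_k^2}\quad\text{whenever }|u|\in I_k.$$

*Proof.* Independently for each $k$, draw $N_k$ with $\Pr(N_k=n)=2^{-n}$ for $n\ge1$. Split each of $I_k$ and $-I_k$ into $N_k$ equal cells. On each cell, independently, give $\psi$ the slope $(1-N_k^{-2})a/N_k$, with $a$ uniform on $\{-N_k,\dots,N_k\}$. Set $\psi(0)=0$. We describe the argument on the positive half-line, as the negative one is symmetric.

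Call the points $2^k(1+a/n_k)$, for $a=0,\dots,n_k$, the *nodes* of $I_k$. Suppose $n_k\ge2$. At each node $z$, round $\phi(z)-\phi(2^k)$ down to a multiple of $2^k/n_k^2$, and then multiply by $1-n_k^{-2}$. Consecutive rounded values differ by at most $n_k$ such units, so the resulting slopes are possible when $N_k=n_k$.

Let $\mathcal E$ be the event that, for every $k$ with $n_k\ge2$, it holds $N_k=n_k$ and $\psi$ has these slopes on $\pm I_k$. Its probability is $\prod_{k:n_k\ge2}2^{-n_k}(2n_k+1)^{-2n_k}$, which gives the first claim. Also, $\mathbb E[N_j^4\mid\mathcal E]\le Cn_j^4$ for every $j$.

On $\mathcal E$, the increments of $\phi$ and $\psi$ from $2^j$ to any node of $I_j$ differ by at most $2^{j+1}/n_j^2$. When $n_j=1$, this follows from the Lipschitz property alone. Hence, at every node $z$ of $I_k$,

$$|\phi(z)-\psi(z)|\le\sum_{j\le k}\frac{2^{j+1}}{n_j^2}\le\frac{8\cdot2^k}{n_k^2}\sum_{a\ge0}2^{-2a/3}\le\delta\doteq\frac{22\cdot2^k}{n_k^2}.$$

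Fix $u\in I_k$ and two consecutive nodes enclosing it. We bound the bracket in (11) according to the position of $s$.

- If $s\le0$, it is nonpositive, since $|\phi(u)-\psi(s)|\le u+|s|$.
- If $s$ lies between the two nodes, it is at most $(2^{k+1}/n_k+\delta)^2\le C4^k/n_k^2$.
- For any other $s>0$, one of the two nodes lies between $u$ and $s$, so $|\phi(u)-\psi(s)|\le|u-s|+\delta$. If $s\le2^{k+2}$, the bracket is then at most $C2^k\delta\le C4^k/n_k^2$.
- If $s\in I_{j+1}$ with $j>k$, the same estimate bounds the bracket by $C2^j\delta$. All of $I_j$ lies between the node and $s$, and $|\psi'|\le1-N_j^{-2}$ there. Thus $|\phi(u)-\psi(s)|\le|u-s|+\delta-2^j/N_j^2$. The bracket is positive only if $\delta N_j^22^{-j}>1$, so it is at most $C2^j\delta(\delta N_j^22^{-j})^2$.

Summed over $j$, the last case contributes, in conditional expectation, at most

$$C\delta^3\sum_{j>k}2^{-j}n_j^4\le C\delta^32^{-k}n_k^4\sum_{j>k}2^{-(j-k)/3}\le\frac{C4^k}{n_k^2}.$$

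Since $4^k<u^2$, the second claim follows. ∎

***Proof of Thm. 2.*** We first prove (4). Let $\Theta\subset\mathcal L_0\times T$ be finite, and assume $\Lambda\doteq\sup_T\|t\|_{2,1}>0$. For $\theta=(\phi,t)$, define

$$a_k=\Big(\sum_{i:\,|t_i|\in I_k}t_i^2\Big)^{1/2},\qquad A_k=\sum_j2^{-|j-k|/4}a_j.$$

It holds $a_k\le4\int_{I_{k-1}}\sqrt{\#\{i:|t_i|>u\}}\,du$. Therefore $\|t\|_2\le\sum_kA_k\le C\Lambda$.

For $\ell\ge1$, set

$$\lambda_\ell=2^{-\ell}\Lambda,\qquad n_{\ell,k}=\max\big\{1,\lceil(A_k/\lambda_\ell)^{4/7}\rceil\big\}.$$

Since $A_j\le2^{|j-k|/4}A_k$ and $\sum_kA_k<\infty$, Lemma 5 applies to $\phi$ and $(n_{\ell,k})_k$. Let $\mathcal E_\ell(\theta)$ be the resulting event.

We assign labels by correlated sampling, as in [9]. Fix $L\ge2$. For each $1\le\ell<L$, draw an infinite sequence of independent copies of the construction in Lemma 5, shared by all $\theta$. Let $\pi_\ell(\theta)$ be the index of the first copy for which $\mathcal E_\ell(\theta)$ occurs, and let $\psi_\ell(\theta)$ be the map of that copy. This map has the conditional law of $\psi$ given $\mathcal E_\ell(\theta)$. The index is geometric, so $\mathbb E\ln\pi_\ell(\theta)\le-\ln\Pr(\mathcal E_\ell(\theta))$.

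Let $\psi_0(\theta)=0$, let $\pi_L$ enumerate $\Theta$, and set

$$w_{\ell,i}(\theta)=2\Delta(t_i;\phi,\psi_{\ell-1}(\theta)),\qquad1\le\ell\le L.$$

These weights are almost surely finite. If $\ell$ is the first level at which two distinct elements of $\Theta$ have different labels, then they share $\psi_{\ell-1}$. Thus (12) implies (10) for $y=\phi(t)$.

We now bound the expected penalty in Lemma 4 for a fixed $\theta$. By Lemma 5, for $1\le\ell<L$,

$$\begin{aligned}\mathbb E\Big[\frac1{\lambda_{\ell+1}}\sum_iw_{\ell+1,i}+\lambda_\ell\ln\pi_\ell\Big]&\le C\sum_k\Big(\frac{A_k^2}{\lambda_\ell n_{\ell,k}^2}+\lambda_\ell n_{\ell,k}^{3/2}\,\mathbb 1\{A_k>\lambda_\ell\}\Big)\\&\le C\sum_{k:\,A_k>0}A_k\min\Big\{\frac{A_k}{\lambda_\ell},\Big(\frac{\lambda_\ell}{A_k}\Big)^{1/7}\Big\}.\end{aligned}$$

For each $k$, the minima form two geometric series in $\ell$, with total at most $C$. The sum over $\ell$ is therefore at most $C\Lambda$. The remaining terms of the penalty are $\lambda_1^{-1}\sum_iw_{1,i}\le4\|t\|_2^2/\Lambda\le C\Lambda$ and $\lambda_L\ln\pi_L\le\lambda_L\ln|\Theta|$.

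Apply Lemma 4 to each realization of the labels and average. By Jensen's inequality, each penalty can be replaced by its expectation. This gives

$$\mathbb E\max\langle\boldsymbol\sigma,\phi(t)\rangle\le\mathsf B(T)+C\Lambda+2\lambda_L\ln|\Theta|.$$

Letting $L\to\infty$ proves (4). The upper bound in (3) follows from (4), (5), and (6).

For the lower bound, the identity map gives the first term. For the second, fix $f$ and take $\chi_u$ as in the proof of Lemma 2. The centralization of $\phi\circ f$ on the sample is $\int\phi'(u)\chi_u\,du$. Choosing $\phi'(u)$ to be the sign of $\langle\boldsymbol\sigma,\chi_u\rangle$ gives

$$m\hat{\mathsf R}^{\mathsf c}(\mathcal L\circ\mathcal F)\ge\int\mathbb E|\langle\boldsymbol\sigma,\chi_u\rangle|\,du\ge\sqrt{m/2}\ \hat{\mathsf J}(\{f\}).$$

Taking the supremum over $f$ completes the proof. ∎

***Proof of Thm. 3.*** *Upper bound in $m$.* Khintchine's inequality gives $\hat{\mathsf R}^{\mathsf c}(\mathcal F)\ge(\widehat{\mathsf W}/(2m))^{1/2}$, as in [5, Lemma 2]. Thm. 2 and Lemma 2 then give $\kappa(m,V)\le C\sqrt{\ln m}$.

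*Upper bound in $V$.* We follow the strategy of [4, Thm. 2], with Euclidean nets in place of uniform ones. Let $\mathsf V(\phi)\le V<\infty$, let $\Phi=\{\phi\}$, and let $B=\mathsf B(T_{\mathcal F})$.

Fix $s\in\mathbb R^m$. It holds $\phi_c(s_i)=s_ia_i(c)$, where $a_i(c)=\int_0^1\phi'(c+vs_i)\,dv$ is bounded by $1$ in absolute value and has total variation at most $V$. Let $G(c)$ be the sum over $i$ of $s_i^2$ times the variation of $a_i$ on $(-\infty,c]$. Then

$$0\le G\le V\|s\|_2^2,\qquad\|\phi_c(s)-\phi_{c'}(s)\|_2^2\le2|G(c)-G(c')|.$$

The same holds for $-s$. Hence $\Phi^*(s)$ has an $\varepsilon\|s\|_2$-net with at most $2+4V/\varepsilon^2$ points.

The Bednorz–Latała theorem [1, Thm. 1.1] and the majorizing measure theorem [14] give a decomposition $T_{\mathcal F}\subseteq T_1+T_2$ and sets $U_n$ with $|U_n|\le2^{2^n}$, such that

$$\sup_{t\in T_1}\|t\|_1\le CB,\qquad\sup_{s\in T_2}\sum_{n\ge0}2^{n/2}\operatorname{dist}(s,U_n)\le CB,$$

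where distances are Euclidean. Discard the points of $T_2$ not used in the decomposition. Vectors in $T_{\mathcal F}$ have norm at most $\sqrt2B$, so the remaining $s\in T_2$, and their nearest points in each $U_n$, have norm at most $CB$. The Lipschitz property gives $\mathsf B(\Phi^*(T_{\mathcal F}))\le\mathsf B(\Phi^*(T_2))+CB$.

Let $n_0\ge0$ be the least integer with $2^{n_0}\ge\ln(2+V)$. For $n\ge n_0$, let $Y_n$ be the union, over the points of $U_n$, of the above nets with $\varepsilon=2^{-n}$. Then $\ln|Y_n|\le C2^n$. For $s\in T_2$ and $y\in\Phi^*(s)$, it holds

$$\operatorname{dist}(y,Y_n)\le\operatorname{dist}(s,U_n)+C2^{-n}B.$$

The generic chaining bound for sub-Gaussian processes [14], with chains starting at the origin, gives

$$\mathsf B(\Phi^*(T_2))\le C\sup_{y\in\Phi^*(T_2)}\Big[2^{n_0/2}\|y\|_2+\sum_{n\ge n_0}2^{n/2}\operatorname{dist}(y,Y_n)\Big]\le CB\sqrt{\ln(2+V)}.$$

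By (6), $\kappa(m,V)\le C\sqrt{\ln(2+V)}$.

*Lower bound.* The identity map gives $\kappa\ge1$, which suffices if $\min\{m,V\}<16$. Otherwise, let $d\ge1$ be the largest integer with $4^{d+1}\le\min\{m,V\}$. For $j=1,\dots,d$, let $f$ take each of the values $\pm2^{-j}$ on $4^j$ sample points, and let it vanish elsewhere. Then $\hat{\mathbb E}[f]=0$ and $\sum_if(x_i)^2=2d$.

For $\eta\in\{\pm1\}^d$, let $\psi_\eta$ be the odd map that vanishes on $[1,\infty)$, satisfies $\psi_\eta(2^{-j})=\eta_j2^{-j}/3$, and is linear between consecutive points of $0,2^{-d},\dots,2^{-1},1$. It is 1-Lipschitz, and $\mathsf V(\psi_\eta)\le4d+4$. Choose distinct multiples $c_\eta$ of $3$, and set

$$\phi=\sum_\eta\psi_\eta(\cdot-c_\eta),\qquad\mathcal F=\{f+c_\eta:\eta\in\{\pm1\}^d\}.$$

Then $\phi\in\mathcal L$ and $\mathsf V(\phi)\le(4d+4)2^d\le4^{d+1}\le V$.

The centralization of $\mathcal F$ is $\{f\}$, so $m\hat{\mathsf R}^{\mathsf c}(\mathcal F)\le\sqrt{2d}$. Each function $\phi\circ(f+c_\eta)=\psi_\eta\circ f$ has empirical mean zero. Writing $S_j$ for a sum of $2\cdot4^j$ independent signs,

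$$m\hat{\mathsf R}^{\mathsf c}(\phi\circ\mathcal F)=\frac13\sum_{j=1}^d2^{-j}\,\mathbb E|S_j|\ge\frac d3.$$

Hence $\kappa(m,V)\ge\sqrt{d/18}$, which has the claimed order. ∎

The same construction shows that the growth in $V$ in (2) is optimal. The maps $u\mapsto(u+\psi_\eta(u))/2$ belong to $\mathcal M_{2d+2}$. Thus, whenever $m\ge4^{d+1}$, it holds $m\hat{\mathsf R}^{\mathsf c}(\mathcal M_{2d+2}\circ\{f\})\ge d/6$. Both $m\hat{\mathsf R}^{\mathsf c}(\{f\})$ and $(m\widehat{\mathsf W}(\{f\}))^{1/2}$ are at most $\sqrt{2d}$. For $V=2d+2$, the coefficient of the remainder must therefore be at least $\sqrt{d/72}-1$.
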